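# Bounded Obligations for Metric Interval Temporal Logic with Two-Way Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouyer, Srivathsan and Vishwanath decide Metric Interval Temporal Logic (MITL) by keeping a bounded number of obligations along a timed word. We extend their bound to MITL with past operators and fixpoints, in the pointwise semantics over infinite non-Zeno words. A recursion may move both forwards and backwards through untimed operators, but it must be *oriented*: either all its timed operators refer to the past, with any alternation of fixpoints; or they all refer to the future and none of its greatest fixpoints lies inside one of its least fixpoints; or it has only greatest fixpoints.

For such formulas, an operator with endpoints $l<u$ in a recursion of size $n$ needs $O(n^2(1+\lceil l/(u-l)\rceil))$ simultaneous obligations. In the worst case this is optimal up to a constant factor. Satisfiability of oriented formulas is EXPSPACE-complete, and PSPACE-complete with unary constants. Without orientation, least fixpoints alone make it undecidable.

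## 1 Introduction

Metric Temporal Logic (MTL) [10] attaches a time interval to each operator of Linear Temporal Logic (LTL). *Throughout, we use the pointwise semantics over infinite non-Zeno timed words.* In this setting MTL is undecidable [16]. Excluding singular intervals gives MITL, whose satisfiability problem is EXPSPACE-complete [3].

Bouyer, Srivathsan and Vishwanath [5] recently gave a direct explanation of this upper bound. They record what remains to be verified in a set of obligations, and merge the redundant ones. By their main theorem, an Until with endpoints $l<u$ needs at most $2+2\lceil l/(u-l)\rceil$ obligations at a time, and a dual Until needs half as many. Regions then give EXPSPACE, and PSPACE for unary constants.

We show that bounded obligations, and both complexity bounds, persist in a strictly more expressive logic. We add past operators and fixpoints, and allow *oriented* recursion through timed operators (Definition 2.1). The main case is a recursion that moves in both directions, measures time towards the past, and alternates fixpoints arbitrarily. To our knowledge, decidability was not previously known for this case.

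The difficulty is that an obligation can now depend on itself. A merge that respects all timing constraints can create a circular dependency, so the rules for MITL are no longer correct. We identify a small family of distinctions that every merge must preserve. The cost is a factor quadratic in the size of the recursion, and we prove that this factor is necessary. On plain MITL we recover the bounds of [5] up to an additive constant; we do not lower them.

Section 2 defines the logic, and Section 3 discusses earlier work and outlines the method. Section 4 introduces obligations, Section 5 bounds their number, and Section 6 derives the decision procedure. Proofs are in the appendices.

## 2 Preliminaries

A *timed word* over a finite alphabet $\Sigma$ is a sequence $w=(a_1,\tau_1)(a_2,\tau_2)\cdots$ whose timestamps are non-negative, non-decreasing and divergent. Put $\Delta(i,j)=|\tau_j-\tau_i|$. For an interval $I$, we write $x<I$ or $x>I$ when $x$ is below or above all of $I$. Timed automata are as in [2], with Büchi acceptance and guards comparing clocks to integers.

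**MITL with past and fixpoints.** Formulas are given by
$$\varphi::=\top\mid\bot\mid a\mid\neg a\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\,\mathcal B_I\,\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi .$$
Here $\mathcal B\in\{\mathcal U,\widetilde{\mathcal U},\mathcal S,\widetilde{\mathcal S}\}$, and $I$ is an interval with endpoints $l<u$ in $\mathbb N\cup\{\infty\}$.

The formula $\alpha\,\mathcal U_I\,\beta$ holds at $i$ if some $j>i$ with $\Delta(i,j)\in I$ satisfies $\beta$, and all positions strictly between $i$ and $j$ satisfy $\alpha$. The past operator $\mathcal S_I$ is defined in the same way with $j<i$. The operators $\widetilde{\mathcal U}_I$ and $\widetilde{\mathcal S}_I$ are their duals. Variables denote sets of positions, and $\mu,\nu$ are least and greatest fixpoints. Each variable has a unique binding subformula, its *binder*.

A word satisfies a closed formula if the formula holds at position 1. Closed formulas are negated by dualizing. We use $\mathbf F_I,\mathbf G_I,\mathbf X$ as usual, and $\mathbf P_I,\mathbf H_I$ for the past versions of $\mathbf F_I,\mathbf G_I$. An operator is *timed* if $I\ne[0,\infty)$; otherwise we omit $I$. Set
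$$\kappa_I=1+\left\lceil \frac{l}{u-l}\right\rceil\ \text{ for bounded } I,\qquad \kappa_I=1\ \text{ otherwise}.$$

**Recursions.** The *dependency graph* of a closed formula has its distinct subformulas as vertices. Edges lead from a formula to its immediate subformulas, and from a variable to its binder. A *recursion* is a strongly connected component containing a cycle. Let $n_\psi$ be the number of vertices in the component of $\psi$.

**Definition 2.1 (Oriented formula).** A closed formula is *oriented* if each of its recursions has at least one of the following types.

- **(P)** All its timed operators are past operators.
- **(F)** All its timed operators are future operators, and none of its $\nu$-binders is a subformula of one of its $\mu$-binders.
- **(N)** It has no $\mu$-binder.

Untimed operators are unrestricted, as are operators outside recursions. Recursions of different types may be nested. In particular, all formulas of MITL with past are oriented.

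**Example 2.2.** Suppose that a request waits for the next service, and a service waits for all requests made between 2 and 3 time units earlier. The formula
$$\mu Z.\ \big(\mathit{req}\to \neg\mathit{srv}\ \mathcal U\ (\mathit{srv}\wedge Z)\big)\wedge\big(\mathit{srv}\to\mathbf H_{[2,3]}(\mathit{req}\to Z)\big)$$
says that every chain of waiting from the current event is finite, and that every request on such a chain has a next service. Its recursion moves in both directions and has type (P).

As another example, a rate limiter passes an event exactly when it has passed no earlier event less than one time unit ago. The set $L$ of passed events satisfies $L=\mathbf H_{[0,1)}\neg L$, and hence $L=\mathbf H_{[0,1)}\mathbf P_{[0,1)}L$. By induction on positions, the latter equation has a unique solution. So $L$ is defined by $\mathit{pass}=\mu Z.\mathbf H_{[0,1)}\mathbf P_{[0,1)}Z$.

**Proposition 2.3.** *The oriented formula $\mathbf G(b\to\mathit{pass})$ is not equivalent to any formula whose timed operators all lie outside recursions.*

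## 3 Existing constructions and overview of the approach

**Obligations for MITL [5].** An obligation stores a subformula, an age and a waiting time. Until obligations are merged when one witness serves both, and dual Until obligations when their windows overlap. The underlying fact that two witnesses suffice for a short block of requests goes back to [3]. We use both kinds of merge.

**Further modalities [1, 8, 9, 24].** TEMPORA [1] handles past operators, and MightyPPL [9] also handles Pnueli modalities. Neither has recursion through timed operators. The logics of [8, 24] allow outermost existential quantification over sets. This essentially covers type (N), since a post-fixpoint can be guessed, but guessing a set does not show that it is a least fixpoint. Fragments admitting singular intervals, such as Flat-MTL [4], extend MITL in a different direction.

**One-way recursion [12, 17, 19].** Over finite words, Krishna, Madnani and Pandya [12] capture one-clock alternating timed automata by a future logic with fixpoints. Over infinite words, Parys and Walukiewicz [17] show that banning punctual guards does not make these automata decidable. Ryzhikov, Wałęga and Zakharyaschev [19] use bounded histories to evaluate recursive, purely past, non-punctual rules on finite data.

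**Two-way alternating timed automata [11].** The closest two-way result is due to Krishna, Madnani, Mazo and Pandya. Over finite words, they prove EXPSPACE-completeness for non-adjacent two-way one-clock alternating automata in which no cycle resets the clock. Recursion through a timed operator corresponds to such a resetting cycle.

**Our approach.** In the first formula of Example 2.2, take a request at time 2 and services at times 3.9 and 4.1. The second service waits for the request, the request waits for the first service, and the first service waits for nothing. The windows $[0.9,1.9]$ and $[1.1,2.1]$ of the services overlap. Merging them makes the first service wait for the request, which creates a cycle.

We therefore view satisfaction as a parity game and merge without changing its winner. Suppose that all timed moves of a recursion go backwards. A play can then enter a block of positions from the left only through the first position of the block. For each state at that position and each priority, we record which requests of the block can be reached with that maximal priority. There are quadratically many such sets, and it suffices to merge in a way that respects them. Summarizing paths at a position is a classical idea for two-way automata [20, 22]; here the summaries determine which timing constraints to keep.

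When timed moves go forwards, the same sets control cycles. Plays that escape to infinity need further sets, which we obtain by adapting the ranks of Kupferman and Vardi [13] and the breakpoints of Miyano and Hayashi [15].

## 4 Obligations

Fix a closed formula $\varphi$ and a timed word $w$.

**Cells and jumps.** For an integer $d\ge1$, cut the positions from left to right into *$d$-cells*: the cell beginning at $i$ consists of all $j\ge i$ with $\tau_j<\tau_i+d$. The *0-cells* are the maximal blocks of equal timestamps. All cells are finite. New atoms $\mathit{first}_d$ and $\mathit{last}_d$ mark their ends.

Let $I$ be bounded, let $d=u-l$, and let $C$ be the $d$-cell of $i$. Define the *windows*
$$W_I^+(i)=\{j>\max C:\Delta(i,j)\in I\},\qquad W_I^-(i)=\{j<\min C:\Delta(i,j)\in I\}.$$
The formulas $\Diamond_I^\pm\alpha$ and $\Box_I^\pm\alpha$ say that $\alpha$ holds at some, respectively every, position of the window. We call them forward ($+$) or backward ($-$) *jumps*. The cells of a jump are its $(u-l)$-cells.

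We rewrite $\varphi$ with the following identities, their duals, and their past versions, in which $\mathit{last}_d$ replaces $\mathit{first}_d$. They are variants of standard decompositions [3, 14]. Let $I^\uparrow$ be the upward closure of $I$.
$$\alpha\,\mathcal U\,\beta\equiv\mu Y.\,\mathbf X(\beta\vee(\alpha\wedge Y)).\tag{1}$$
For an unbounded timed interval $I$, with $J=[0,\infty)\setminus I$:
$$\alpha\,\mathcal U_I\,\beta\equiv(\alpha\,\mathcal U\,\beta)\wedge\mathbf G_J\big(\alpha\wedge(\alpha\,\mathcal U\,\beta)\big).\tag{2}$$
For a bounded interval $I$ of length $d$:
$$\alpha\,\mathcal U_I\,\beta\equiv\big((\alpha\wedge\neg\mathit{first}_d)\,\mathcal U_{I^\uparrow}(\beta\wedge\neg\mathit{first}_d)\big)\vee\big((\alpha\,\mathcal U_{I^\uparrow}\beta)\wedge\Diamond_I^+\beta\big).\tag{3}$$
Identity (2) may produce the interval $[0,0]$. For it we use (3) without the second disjunct. Binders introduced by (1) are *auxiliary*, and the others are *original*.

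**Lemma 4.1.** *The rewriting yields an equivalent formula $\hat\varphi$ whose only modalities are jumps and steps to an adjacent position. Its dependency graph is obtained by replacing each temporal subformula of $\varphi$ with its own gadget of constant size. Moreover:*

1. *An untimed operator produces no jump. A timed operator with interval $I$ produces at most one jump with interval $I$, and at most two further jumps with left endpoint 0. All have the direction of the operator.*
2. *Every cycle through a jump contains an original binder.*

We call the vertices of this graph *states*. A component containing a jump on a cycle comes from a single recursion of $\varphi$, and its size is linear in the size of that recursion. If $\varphi$ is oriented, we fix one type for each recursion and give it to the component.

**The evaluation game.** Nodes are pairs $(q,i)$ of a state and a position. Eve moves at disjunctions and existential modalities, and Adam at their duals. Binders and variables follow their unique edge. Adam is stuck at a true literal and Eve at a false one, and a stuck player loses.

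Auxiliary $\mu$-binders have priority 1. Original binders have priorities at least 2, odd for $\mu$ and even for $\nu$, increasing strictly from inner binders to outer ones. All other states have priority 0. An infinite play is *even*, and won by Eve, if the largest priority seen infinitely often is even.

A play that does not end up in a single loop (1) has an original binder as its outermost recurring binder. So these priorities express the usual winning condition of the $\mu$-calculus. Hence Eve wins from $(\hat\varphi,1)$ if and only if $w\models\varphi$ [7, 21].

An obligation lets several positions of a cell share one jump.

**Definition 4.2 (Obligation).** Let $q$ be a forward jump with interval $I$, let $C$ be one of its cells, and let $A\subseteq C$ be a non-empty set of *requests*.

- If $q$ is a diamond, an obligation is a tuple $(q,A,j)$ with $j\in W_I^+(i)$ for all $i\in A$. Its only *target* is $j$.
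- If $q$ is a box, an obligation is a tuple $(q,A,j,j')$ with $\max C\le j<j'$. We require $\Delta(i,j')>I$ for all $i\in A$. Unless $j=\max C$, we also require $\Delta(i,j)<I$ for all $i\in A$. Its *targets* are the positions strictly between $j$ and $j'$.

Obligations for backward jumps are the mirror images, where $j'$ may be a dummy position 0 at time $-\infty$. We call $j$ and $j'$ *anchors*. The *span* is the least interval of positions containing the requests and anchors. The obligation is *open at $m$* if its span contains $m$ and $m+1$.

**Definition 4.3 (Certificate).** Let $\Theta$ be a set of obligations in which those for the same jump have disjoint request sets. Modify the game at every node $(q,i)$ where $q$ is a jump, say with argument $q'$. If $i$ is not a request of an obligation for $q$, Eve loses. Otherwise Adam chooses a target $j$ of that obligation, and play continues at $(q',j)$. We call $\Theta$ a *certificate* if Eve wins the modified game from $(\hat\varphi,1)$.

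**Lemma 4.4.** *If $w$ has a certificate, then $w\models\varphi$.*

## 5 Reduced sets of obligations

Suppose that $\varphi$ is oriented and $w\models\varphi$. Let $V$ be Eve's winning region in the evaluation game. We use the signature theorem for parity games.

**Fact [7, 21, 23].** There are a positional strategy $\sigma$ for Eve on $V$ and a map $\mathrm{sig}$ from $V$ to tuples of ordinals, indexed by the odd priorities in decreasing order, with the following property. Every move $v\to v'$ from $V$ that is Adam's or is chosen by $\sigma$ stays in $V$ and is *progressive*. That is, if $v$ has priority $p$, then $\mathrm{sig}(v')\le\mathrm{sig}(v)$ lexicographically on the indices at least $p$, and strictly if $p$ is odd. Every infinite sequence of progressive steps is even.

Let $\mathsf{Win}$ be the graph of these moves on $V$, with some extra edges. For nodes $(q,i),(q,i')\in V$ with $q$ a diamond jump and $i,i'$ in the same cell, add the edge $(q,i)\to\sigma(q,i')$ whenever
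$$\mathrm{sig}(\sigma(q,i'))\le\mathrm{sig}(\sigma(q,i))$$
lexicographically. The extra edges are progressive. Thus **every infinite path of $\mathsf{Win}$ is even**. The graph is finitely branching, because cells and windows are finite.

**Merging within a cell.** For a jump $q$ with argument $q'$ and a cell $C$ of $q$, let $R=\{i\in C:(q,i)\in V\}$. We can merge the requests in $R$ so that no set from a prescribed family acquires a new successor.

**Lemma 5.1.** *Let $\mathcal F$ be a family of at most $s$ subsets of $R$, with $R\in\mathcal F$. Then $R$ can be partitioned into the request sets of at most $2s$ obligations, or $2s-1$ if $q$ is a box, such that:*

1. *If $i\in B\in\mathcal F$ and $j$ is a target of the obligation of $i$, then $\mathsf{Win}$ has an edge $(q,i')\to(q',j)$ for some $i'\in B$.*
2. *If one of the obligations is open at $m$, then $C$ has a timestamp in $[\tau_m-u,\tau_m]$ when $q$ is forward, and in $[\tau_{m+1},\tau_{m+1}+u]$ when $q$ is backward.*

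Once a family is chosen for every $q$ and $C$, the lemma gives a set $\Theta$ of obligations. Let $\mathsf{Red}$ be obtained from $\mathsf{Win}$ by replacing the edges out of each jump node with edges to the targets of its obligation. These edges stay in $V$, by item 1 with $B=R$. We must choose the families so that every infinite path of $\mathsf{Red}$ is even.

If $q$ is on no cycle, or its component has type (N), we take $\mathcal F=\{R\}$.

**Preserving priorities.** Let $q$ lie in a component $\Gamma$ of type (P) or (F), with $n$ states. The *gate* of $C$ is $g=\min C$ for type (P) and $g=\max C$ for type (F). The *weight* of a finite path is its largest priority, endpoints included. For each $r\in\Gamma$ and each priority $p$ occurring in $\Gamma$, put
$$B_{r,p}=\{i\in R:\mathsf{Win}\text{ has a path of weight }p\text{ from }(r,g)\text{ to }(q,i)\}.$$
Paths of length zero are allowed. We put $R$ and these at most $n^2$ sets into $\mathcal F$.

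**Lemma 5.2.** *Let $\pi$ be a finite path of $\mathsf{Red}$ with states in $\Gamma$. Suppose that it starts at its least position for type (P), or at its greatest position for type (F). Then $\mathsf{Win}$ has a path with the same endpoints and weight, of positive length if $\pi$ has positive length.*

For type (P) this will be enough.

**Plays escaping to infinity.** Let $\Gamma$ have type (F). Let $V_\Gamma$ consist of the nodes of $V$ whose state is in $\Gamma$ and is not an original $\nu$-binder. Call $X\subseteq V_\Gamma$ *closed* if it is closed under the edges of $\mathsf{Win}$ inside $V_\Gamma$. Its *trace* on $(q,C)$ is $\{i\in C:(q,i)\in X\}$. A *jump edge* is an edge out of a jump node.

**Lemma 5.3.** *There are closed sets*
$$\emptyset=D_0\subseteq E_0\subseteq D_1\subseteq\cdots\subseteq D_n\subseteq E_n=V_\Gamma$$
*and, for each $k\le n$, closed sets $E_{k,0}\subseteq E_{k,1}\subseteq\cdots$ with union $E_k$, such that:*

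1. *Every jump edge of $\mathsf{Win}$ from $D_{k+1}$ into $V_\Gamma$ ends in $E_k$.*
2. *Every set $E_{k,m}\setminus D_k$ is finite.*
3. *On each $(q,C)$, all these sets together have at most $3n+2$ non-empty traces.*

For type (F) we add these traces to $\mathcal F$. Since $R$ is the trace of $E_n$, there are at most $(n+1)(n+2)$ non-empty sets in the family.

We now state the two main results. Put $s_q=1$ if the jump $q$ is on no cycle or its component has type (N). Otherwise put $s_q=(n+1)(n+2)$, where $n$ is the size of its component.

**Theorem 5.4.** *Let $\varphi$ be oriented. A timed word satisfies $\varphi$ if and only if it has a certificate in which, at every position, each jump $q$ with interval $I$ has at most*

- *$2s_q(\kappa_I+1)$ open obligations if it is a diamond;*
- *$(2s_q-1)(\kappa_I+1)$ open obligations if it is a box.*

*Hence a timed subformula $\psi$ with interval $I$ needs $O(n_\psi^2\kappa_I)$ simultaneous obligations.*

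Outside recursions, adding up the jumps of a gadget gives $2\kappa_I+6$ for a bounded Until and $\kappa_I+9$ for its dual. The bounds of [5] are $2\kappa_I$ and $\kappa_I$.

**Theorem 5.5.** *Let $m\ge1$ and $I=(l,u)$ with $1\le l<u<\infty$. There is an oriented formula whose only timed operator is $\mathbf H_I$, lying in a type (P) recursion of size $O(m)$, such that every equivalent timed automaton has at least $m^2\kappa_I/4$ clocks.*

The next section turns a bound of $k$ obligations for this formula into an automaton with $4k+O(1)$ clocks. So the bound $O(n_\psi^2\kappa_I)$ is optimal up to a constant factor in the worst case.

## 6 Symbolic computation

A bounded certificate can be written along the word using finitely many identifiers. Checking it splits into two tasks. A timed automaton checks that the annotation describes obligations, and an untimed two-way automaton checks that Eve wins the modified game.

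Let $K=\sum_\psi n_\psi^2\kappa_{I_\psi}$, where $\psi$ ranges over the timed subformulas and $I_\psi$ is the interval of $\psi$.

**Theorem 6.1.** *For every oriented formula $\varphi$, one can construct a timed automaton with $O(K)$ clocks and $2^{\mathrm{poly}(|\varphi|,K)}$ locations that accepts exactly the timed words satisfying $\varphi$. Satisfiability of $\varphi$ is decidable in space polynomial in $|\varphi|$ and $K$.*

**Corollary 6.2.** *Satisfiability of oriented formulas is EXPSPACE-complete. It is PSPACE-complete if constants are in unary, or if every interval has $l=0$ or $u=\infty$. The same upper bounds hold for model checking timed automata against formulas whose negation is oriented.*

For MITL over signals, a PSPACE bound for sufficiently wide intervals was obtained in [18].

For completeness, we check that the two minimal ways of violating Definition 2.1 lead to undecidability. See [17] for related limits on alternating timed automata.

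**Proposition 6.3.** *Satisfiability is undecidable, with constants at most 2, for each of the following classes.*

1. *Formulas in which every recursion has a single binder, a $\mu$, and may contain timed operators of both directions.*
2. *Future formulas in which the binders of every recursion are one $\nu$ inside one $\mu$.*

## 7 Conclusion

Bounded obligations extend from MITL to oriented two-way recursion, with the same complexity bounds. Besides timing, a merge must preserve the priorities with which requests can be reached, and this costs a quadratic factor in the worst case. Our proof selects merges using a winning strategy on the whole word, and the automaton guesses them. Local merging rules like those of [5] would be a useful step towards an implementation with zones.

## A Appendix for Section 2

**Proof of Proposition 2.3.** For $m,N\ge1$, let $w_{m,N}$ have letters $a^Nba^\omega$ and timestamps $\tau_i=i/m$. The passed positions are those congruent to 1 modulo $m$. So $w_{m,N}\models\mathbf G(b\to\mathit{pass})$ if and only if $m$ divides $N$.

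Consider a formula with no timed operator in a recursion. The arguments of its timed operators are closed, and identity (2) removes unbounded timed intervals. We can therefore evaluate the formula by a fixed finite sequence of relabellings of two kinds. The first kind inspects a bounded time window. The second is definable in monadic second-order logic (MSO) on the untimed labelled word.

Say that a labelling has *period $P$* if, for every $m$, there are $k_0$ and finite words $x,y,x',y'$ with $|y|=|y'|=P$ such that the labelled version of $w_{m,kP}$ is $xy^{k-k_0}x'(y')^\omega$ for all $k\ge k_0$. The initial labelling has period 1.

For fixed $m$, a relabelling of the first kind inspects boundedly many neighbouring positions and is invariant under translation. It preserves the period, with longer $x$ and $x'$.

For the second kind, the new label depends only on the old label and on the MSO types, of a fixed rank, of the prefix and the suffix. The types of finite words form a finite semigroup. So there is an $e$, independent of $m$, such that $y^e$ and $y^{2e}$ have the same type for every $y$. The new labelling then has period $eP$.

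The final labelling thus has a period $P$. Choose $m>P$. The formula has the same truth value on $w_{m,kP}$ for all large $k$, whereas $m\mid kP$ holds infinitely often and fails infinitely often. ∎

## B Appendix for Section 4

**Proof of Lemma 4.1.** We check the identities for arbitrary sets $\alpha,\beta$, so that they apply under binders. Identity (1) is the usual unfolding.

For (2), a witness of the left side at $i$ comes after every later position at distance in $J$. This gives the right side. Conversely, let $k\ge i$ be the last position with $\Delta(i,k)\in J$. The right side gives $\alpha$ on $(i,k]$ and $\alpha\,\mathcal U\,\beta$ at $k$. A witness of the latter is a witness of the left side.

For (3), distances within a cell satisfy the upper bound of $I$. So the first disjunct holds exactly when there is a witness in the current cell. A witness outside the cell gives the second disjunct. Conversely, if the second disjunct holds, the earlier of the witnesses of its two conjuncts is a witness of the left side. The past versions are symmetric.

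Apply (3), then (2), then the dual of (3) to each $\mathbf G_J$, and finally (1) and its dual, sharing the arguments throughout. This terminates because $J^\uparrow=[0,\infty)$, and it gives item 1. An auxiliary variable is not free in the arguments $\alpha,\beta$ of its unfolding. So the only cycles without original binders are the loops in (1), which contain no jump. This gives item 2. ∎

**Proof of Lemma 4.4.** The target of a diamond obligation is a legal move for Eve from each of its requests. The targets of a box obligation include all of Adam's legal moves from each of its requests. A winning strategy in the modified game therefore gives one in the evaluation game. ∎

## C Appendix for Section 5

### C.1 Proof of Lemma 5.1

We treat forward jumps. The only property of $C$ used is that it is a block of positions whose timestamps differ by less than $d=u-l$, so the backward case is symmetric. We may discard empty sets from $\mathcal F$.

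**Diamonds.** For $i\in R$, write $\sigma(q,i)=(q',j_i)$ and $\mathrm{val}(i)=\mathrm{sig}(q',j_i)$. For $B\in\mathcal F$, let $v_B=\max_{i\in B}\mathrm{val}(i)$. The *level* of $i$ is the least $v_B$ that is at least $\mathrm{val}(i)$. It exists because $R\in\mathcal F$, and there are at most $s$ levels.

Put $z=\tau_{\min C}+u$. Then $\tau_i+l<z\le\tau_i+u$ for all $i\in C$. Split the requests of each level into two parts.

- Those with $\tau_{j_i}<z$ share the latest of their witnesses, say $j$. For each of them, $\tau_{j_i}\le\tau_j<\tau_i+u$.
- Those with $\tau_{j_i}\ge z$ share the earliest of their witnesses, say $j$. For each of them, $\tau_i+l<\tau_j\le\tau_{j_i}$.

In both cases $j\in W_I^+(i)$. We obtain at most $2s$ obligations.

Let $i\in B\in\mathcal F$, and choose $i'\in B$ with $\mathrm{val}(i')=v_B$. The target of $i$ is $j_{i''}$ for some $i''$ of the same level as $i$. That level is at most $v_B$, so $\mathrm{val}(i'')\le\mathrm{val}(i')$. Thus $(q,i')\to(q',j_{i''})$ is an edge of $\mathsf{Win}$.

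**Boxes.** Cut $R$ immediately before $\min B$ and immediately after $\max B$, for every $B\in\mathcal F$. This gives at most $2s-1$ blocks. A block that meets $B$ lies between $\min B$ and $\max B$.

For a block $A$, let $j$ be the last position after $C$ with $\Delta(\min A,j)<I$, or $\max C$ if there is none. Let $j'$ be the first position after $C$ with $\Delta(\max A,j')>I$. Then $j<j'$, and $(q,A,j,j')$ is an obligation.

Suppose that $A$ meets $B$ and $j<k<j'$. Neither $\Delta(\min B,k)<I$ nor $\Delta(\max B,k)>I$ holds. If $\Delta(\min B,k)\notin I$, this distance is therefore at least $u$. Then $\Delta(\max B,k)>u-d=l$, and so $\Delta(\max B,k)\in I$. Thus $k$ is in the window of $\min B$ or of $\max B$, which proves item 1.

**Spans.** Suppose that an obligation with request set $A$ is open at $m$. If $m\in C$, item 2 is immediate. Otherwise $m$ lies after $C$ and strictly before the last anchor. By the choice of that anchor, $\tau_m-\tau_{\max A}\le u$. ∎

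### C.2 Proof of Lemma 5.2

We treat type (P); type (F) is symmetric. Use induction on the length of $\pi$, the case of length zero being trivial. Let $v\to v'$ be the last edge. The prefix ending at $v$ satisfies the hypothesis, so it has a replacement $\rho$ in $\mathsf{Win}$. If $v$ is not a jump node, append the same edge.

Otherwise write $v=(q,i)$ and $v'=(q',j)$. Let $g$ be the gate of the cell of $i$, and let $m$ be the starting position of $\pi$. Then
$$m\le j<g\le i.$$
Both ends of $\rho$ have states in $\Gamma$, so all its states are in $\Gamma$. As $\Gamma$ has no forward jump, an edge of $\rho$ increases the position by at most one. Hence $\rho$ visits a node $(r,g)$.

Split $\rho=\rho_1\rho_2$ at that node, and let $p$ be the weight of $\rho_2$. Then $i\in B_{r,p}$. Lemma 5.1 gives $i'\in B_{r,p}$ and an edge $(q,i')\to v'$ of $\mathsf{Win}$. Follow $\rho_1$, then a path of weight $p$ from $(r,g)$ to $(q,i')$, and then this edge. The result has the endpoints and weight of $\pi$. ∎

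### C.3 Proof of Lemma 5.3

All paths in this proof are paths of $\mathsf{Win}$ inside $V_\Gamma$. No such path has infinitely many jump edges. Otherwise, by Lemma 4.1, it would visit original binders infinitely often. These would all be $\mu$-binders, so the path would not be even.

Starting from $D_0=\emptyset$, define:

- $E_k$ as the set of nodes from which only finitely many nodes outside $D_k$ are reachable;
- $D_{k+1}$ as the set of nodes from which every reachable jump edge ends in $E_k$.

These sets are closed, $D_k\subseteq E_k\subseteq D_{k+1}$, and item 1 holds.

**The chain reaches $V_\Gamma$.** Suppose that $E_k\ne V_\Gamma$. There is a node $v\in D_{k+1}\setminus E_k$. If there were none, every node outside $E_k$ would reach a jump edge ending outside $E_k$, giving a path with infinitely many jump edges.

From $v$, infinitely many nodes outside $D_k$ are reachable. The paths to them avoid $D_k$, since it is closed. By König's lemma there is an infinite simple path from $v$ outside $D_k$. All its nodes lie outside $E_k$, by the definition of $E_k$. They also lie in $D_{k+1}$, so the path has no jump edge. Its position therefore changes by at most one at each step and tends to infinity.

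So $D_{k+1}\setminus E_k$ has a node at every sufficiently large position. If $E_n\ne V_\Gamma$, this applies to $k=0,\dots,n$. These $n+1$ sets are disjoint, but $V_\Gamma$ has at most $n$ nodes per position. Hence $E_n=V_\Gamma$.

**Subdividing $E_k$.** Fix $k$. For $b\in\mathbb N$, let $E_k[b]$ consist of $D_k$ and all nodes reachable from nodes of $E_k$ at positions at most $b$. This is a closed subset of $E_k$, and $E_k[b]\setminus D_k$ is finite.

Choose $b_0<b_1<\cdots$ as follows. Whenever a cell of a jump contains the position of a node in $E_k[b_m]\setminus D_k$, that cell must end at or before $b_{m+1}$. Put $E_{k,m}=E_k[b_m]$. These sets have union $E_k$ and satisfy item 2.

If $E_{k,m}$ and $D_k$ have different traces on $(q,C)$, then all later sets $E_{k,m'}$ have the trace of $E_k$. So each $k$ contributes at most one trace besides those of $D_k$ and $E_k$. Since $D_0$ is empty, there are at most $3(n+1)-1$ non-empty traces. ∎

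### C.4 Proof of Theorem 5.4

One direction is Lemma 4.4. For the other, let $\Theta$ be the set constructed in Section 5.

**Counting.** Consider the cells of a jump that have a timestamp in a given interval $[t,t+u]$. All but the first begin in $(t,t+u]$, and their beginnings are at least $u-l$ apart. There are thus at most $1+\lceil u/(u-l)\rceil=\kappa_I+1$ of them. Lemma 5.1 gives the bounds for each jump, and Lemma 4.1 gives the bound for each subformula.

**Correctness.** In the modified game, let Eve follow $\sigma$ outside jumps. Plays from $(\hat\varphi,1)$ are paths of $\mathsf{Red}$. Every jump node of $V$ belongs to an obligation, so Eve loses no finite play.

Let $\pi$ be an infinite path of $\mathsf{Red}$. If it has finitely many jump edges, a suffix is a path of $\mathsf{Win}$, and $\pi$ is even. Otherwise, after removing a prefix, we may assume that its states lie in one component $\Gamma$.

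*Type (N).* The path visits original binders infinitely often, and all are $\nu$-binders. It is even.

*Type (P).* Choose an index $t_0$ at which the position of $\pi$ is least. Given $t_k$, choose $t_{k+1}>t_k$ at which the position is least among all indices after $t_k$. Each segment from $t_k$ to $t_{k+1}$ starts at its least position. Replace the segments using Lemma 5.2 and concatenate the results. This gives an infinite path of $\mathsf{Win}$ with the same largest recurring priority. So $\pi$ is even.

*Type (F).* Every cycle of $\mathsf{Red}$ in $\Gamma$, simple or not, has even weight. Indeed, start it at its greatest position and apply Lemma 5.2. The resulting cycle of $\mathsf{Win}$ can be repeated forever, so its weight is even. Consequently $\pi$ is even if it visits some node infinitely often.

Suppose next that $\pi$ visits an original $\nu$-binder infinitely often. Its outermost recurring binder contains that binder, and so is a $\nu$-binder by (F). Again $\pi$ is even.

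In the remaining case, a suffix $\pi'$ lies in $V_\Gamma$ and visits each node finitely often. We show that this is impossible. Let $X$ be any of the sets in Lemma 5.3. Its non-empty traces belong to our families. By Lemma 5.1, every jump edge of $\mathsf{Red}$ from $X$ has the same end as a jump edge of $\mathsf{Win}$ from $X$. Therefore $X$ is also closed under the edges of $\mathsf{Red}$ inside $V_\Gamma$, and item 1 of Lemma 5.3 also holds for $\mathsf{Red}$.

Let $k$ be least such that $\pi'$ enters $E_k$. It enters some $E_{k,m}$ and stays there. As $E_{k,m}\setminus D_k$ is finite, it eventually stays in $D_k$. Thus $k\ge1$, and its next jump edge ends in $E_{k-1}$. This contradicts the choice of $k$. ∎

### C.5 Proof of Theorem 5.5

Use letters $a_{r,p}$ and $b_{r,p}$ for $1\le r,p\le m$, and a filler $c$. A star denotes disjunction over an index. Define
$$\chi_a=\bigwedge_p(a_{*,p}\to Z_{2p}),\qquad \chi_b=\bigwedge_p(b_{*,p}\to Z_{2p+1}),$$
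$$\psi=\mu Z_{2m+1}.\nu Z_{2m}\cdots\mu Z_3.\nu Z_2.\ (a_{*,*}\to\mathbf H_I\chi_b)\wedge\bigwedge_r\big(b_{r,*}\to\mathbf G(a_{r,*}\to\chi_a)\big).$$
The letter tests lie outside the recursion, and $\chi_a$ is shared. So the recursion has $O(m)$ vertices, and it has type (P).

Consider the following graph on positions. Each $a$ points to every earlier $b$ at distance in $I$, and each $b_{r,p}$ points to every later $a_{r,p'}$. Give $a_{r,p}$ priority $2p$ and $b_{r,p}$ priority $2p+1$. By the game semantics, a word beginning with $c$ satisfies $\mathbf G\psi$ exactly when all infinite paths of this graph are even.

Let $d=u-l$ and $h=\lceil l/(d+1)\rceil$. Note that $h\ge\frac12\lceil l/d\rceil\ge\kappa_I/4$. Build a word as follows.

- Put $c$ at time 0 and at every integer time from $2l$ on.
- For $0\le k<h$, put a block of all the letters $b_{r,p}$, in lexicographic order, inside $(k(d+1),k(d+1)+1)$. Give these $hm^2$ events distinct fractional parts.
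- Exactly $l$ time units after each $b_{r,p}$, put its *partner* $a_{r,p}$.

All the $b$'s precede all the $a$'s. Each $a$ points exactly to the $b$'s that precede its partner in the same block. Along an infinite path, the index $r$ therefore never increases and is eventually constant. From then on, each $b_{r,p'}$ follows some $a_{r,p}$ with $2p'+1<2p$. So the word satisfies $\mathbf G\psi$.

Suppose that an equivalent automaton has fewer than $hm^2$ clocks, and take an accepting run on this word. Just after the last $b$, some $b$-event is not the latest reset of any clock. No guard of the run then measures the distance from this event to its partner. Its distances to all other events, and to time 0, are not integers. Moving it slightly earlier therefore preserves the run.

After the move, the event and its partner point to each other. This cycle has odd weight, so the automaton accepts a word violating $\mathbf G\psi$, a contradiction. ∎

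## D Appendix for Section 6

### D.1 Proofs of Theorem 6.1 and Corollary 6.2

We use two known constructions.

- A two-way alternating parity automaton on infinite words with $N$ states has an equivalent nondeterministic Büchi automaton whose states have $\mathrm{poly}(N)$ bits. It can be generated on the fly in polynomial space [6, 22].
- The region construction decides whether a timed automaton accepts a non-Zeno word. For an automaton generated on the fly in polynomial space, it uses space polynomial in the number of clocks and in the bit lengths of locations and constants [2].

**Annotations.** Let $k=O(K)$ bound the total number of open obligations in Theorem 5.4. Every span has at least two positions, so a position belongs to at most $2k$ spans. Colour the spans greedily in order of their left ends. This assigns $2k$ identifiers so that obligations with the same identifier have disjoint spans.

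Annotate each position with the cell atoms. For each identifier, also record its current jump, whether its span begins or ends here, and whether the position is a request or an anchor. The first letter is marked and records any dummy anchors. An annotated letter has $\mathrm{poly}(|\varphi|,k)$ bits.

**Checking obligations.** A timed automaton checks the cell atoms using one clock per cell length. Its finite control checks the order of requests and anchors, that each request set lies in one cell, and that request sets for the same jump are disjoint. A Büchi condition ensures that all spans end.

Two clocks per identifier check the distances in Definition 4.2. For a forward jump, they measure the time since the first and the last request, and are tested at the anchors. This suffices because each distance condition is convex. For a backward jump, they are reset at the anchors and tested at every request. A dummy anchor needs no test.

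**Checking the game.** On a correct annotation, a two-way alternating parity automaton plays the modified game without clocks. At a jump, it finds the identifier for which the current position is a request, and rejects if there is none. It then walks through the span and branches universally at the targets. Walking states have priority 0, and each walk is finite. The automaton has $\mathrm{poly}(|\varphi|,k)$ states and accepts exactly when the annotation is a certificate.

Convert it to a Büchi automaton, take the product with the timed automaton, and project away the annotations. By Lemma 4.4 and Theorem 5.4, the result accepts exactly the models of $\varphi$. It has $4k$ clocks besides those for the cells. The region construction gives the space bound, proving Theorem 6.1.

The number $K$ is at most exponential in $|\varphi|$, and is polynomial in the two special cases of the corollary. Hardness is inherited from MITL [3] and LTL. For model checking, test emptiness of the product of the system with the automaton for the negated formula. ∎

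### D.2 Proof of Proposition 6.3

It is undecidable whether a finite set of Wang tiles, with a distinguished colour white, tiles some non-empty rectangle with a white boundary (see [25]).

A *row* is a word ${\vdash}\,t_1\cdots t_N\,{\dashv}$ with $N\ge1$, whose tiles match horizontally and are white at both ends. Call $(t,t')$ *compatible* if $t'$ can be placed above $t$. Each end marker is compatible only with itself.

A rectangle exists if and only if there is an infinite sequence of rows, infinitely many with a white bottom, which eventually have equal lengths and are compatible column by column. In one direction, stack copies of the rectangle. In the other, cut between two sufficiently late white bottoms.

**The frame.** Letters carry a tile or marker and a bit $e\in\{0,1\}$. A future MITL formula $\mathit{frame}$ says that:

- the word is an infinite sequence of rows, infinitely many with a white bottom;
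- the bit is the parity of the row number;
- timestamps increase strictly, and consecutive markers $\vdash$ are exactly one time unit apart.

For the last requirement, assert both $\neg{\vdash}\ \mathcal U_{[0,1]}\,{\vdash}$ and $\neg{\vdash}\ \mathcal U_{[1,\infty)}\,{\vdash}$ at each $\vdash$. The *offset* of an event is its distance from the start of its row. Let $O_n\subset[0,1)$ be the set of offsets in row $n$. A rectangle gives a *regular word*, by stacking copies of it with the same offsets in all rows.

**Steps.** Take the formula $\bigvee_e\big(e\wedge\mathbf F_I((1-e)\wedge\alpha)\big)$ with $I=[0,1]$, $[0,1)$, $[1,2)$ or $(1,2)$. It says that $\alpha$ holds in the next row at an offset that is, respectively, $\le$, $<$, $\ge$ or $>$ the current one. Write these formulas as $\mathsf{up}_{\le}\alpha$, $\mathsf{up}_{<}\alpha$, $\mathsf{up}_{\ge}\alpha$ and $\mathsf{up}_{>}\alpha$.

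Using $\mathbf P_{[1,2)}$ instead gives $\mathsf{down}\,\alpha$, a step to the previous row that does not increase the offset. Also put
$$\mathsf{right}\,\alpha=\mathbf X(\neg{\vdash}\wedge\alpha),\qquad \mathsf{ok}\,\alpha=\bigvee_{(t,t')\text{ compatible}}\big(t\wedge\mathsf{up}_{\le}(t'\wedge\alpha)\big).$$
Define $\mathsf{err}\,\alpha$ like $\mathsf{ok}\,\alpha$, using the incompatible pairs.

**Class 1.** Conjoin $\mathit{frame}$ with the requirement that every $\vdash$ after the first satisfies both
$$\mu Z.\,\mathsf{ok}\ \mathsf{down}({\dashv}\vee\mathsf{right}\,Z)\qquad\text{and}\qquad\mu Z'.\,\mathsf{down}\ \mathsf{up}_{\le}({\dashv}\vee\mathsf{right}\,Z').$$
Regular words satisfy this.

Conversely, the first formula gives a finite sequence of round trips from row $n$ to row $n+1$ and back. The first trip starts at offset 0, each later trip starts just after the previous landing, and the last lands on $\dashv$.

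Given $x\in O_n$, consider the first trip landing at an offset at least $x$. It starts at an offset at most $x$, and neither of its steps increases the offset. So it stays at $x$ throughout. Hence $x\in O_{n+1}$, with a compatible letter. In the same way, the second formula gives $O_{n+1}\subseteq O_n$. Thus a rectangle exists.

**Class 2.** For steps $\mathsf s,\mathsf t$, the formula $\mathrm{Inf}(\mathsf s,\mathsf t)=\nu Y.\mu Z.(\mathsf sZ\vee\mathsf tY)$ says that some infinite path of these steps uses $\mathsf t$ infinitely often. Its negation has one $\nu$ inside one $\mu$. Conjoin $\mathit{frame}$ with:

- (a) $\mathbf G\neg\mathrm{Inf}(\mathsf{up}_{\le},\ \mathsf{right}\ \mathsf{up}_{<}\ \mathsf{up}_{<})$;
- (b) $\mathbf G\neg\mathrm{Inf}(\mathsf{up}_{\ge},\ \mathsf{up}_{>})$;
- (c) $\mathbf G\neg\mathrm{Inf}(\mathsf{up}_{\le},\ \mathsf{err})$.

On a regular word, the column changes monotonically along each of these three kinds of path, and strictly at each $\mathsf t$-step. So regular words satisfy (a)–(c).

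Conversely, consider a model. Suppose that the $k$ least offsets are eventually constant, equal to $x_1<\cdots<x_k$. This holds for $k=1$. By (c), the letters at each of these offsets are eventually compatible. In particular, $x_k$ eventually always carries $\dashv$ or eventually never does. In the first case a rectangle exists.

In the second case, let $y_n$ be the next offset in row $n$, for large $n$. If $y_{n+1}<y_n$ infinitely often, a path that waits at $x_k$ can make infinitely many detours $x_k,y_n,y_{n+1},x_k$, contrary to (a). So $y_n$ is eventually non-decreasing, and by (b) it is eventually constant. The supposition thus holds for $k+1$.

This cannot continue for every $k$. Otherwise a path could wait at each $x_k$ until $x_{k+1}$ is permanently present and then move to it, contrary to (b). Hence a rectangle exists. ∎
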